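# An accelerated variance reducing method with Douglas-Rachford splitting and near-optimal dependence on the dissimilarity of the losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex objective formed by averaging $n$ convex $L$-smooth losses and adding a convex, possibly non-smooth regularizer. Liu et al. (2019) proved that their method Prox2-SAGA needs $\mathcal O((n+L/\mu)\log(1/\epsilon))$ oracle calls. Accelerated methods need $\mathcal O((n+\sqrt{nL/\mu})\log(1/\epsilon))$. Let $\delta\le L$ be a Lipschitz constant for the differences between the gradients of the losses. We give a method whose complexity, up to logarithmic factors independent of $\epsilon$, is
$$\big(n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}\big)\log(1/\epsilon).$$
The last term counts Douglas-Rachford steps and disappears when there is no regularizer. To our knowledge, the best previous dependence on $\delta$ for general convex losses was $n^{3/4}\sqrt{\delta/\mu}$. Our bound saves a factor $n^{1/4}$ and matches known lower bounds up to logarithms when $\delta/\mu$ is large compared with $n$. The proof rests on a new inequality which shows that the curvature of the objective absorbs most of the noise of a variance reduced gradient.

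**Keywords** Variance reduction · Acceleration · Second-order similarity · Douglas-Rachford splitting · Moreau envelope

## 1 Introduction

Regularized empirical risk minimization leads to the problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
with convex smooth losses $f_i$ and a convex regularizer $h$. We measure the cost of a method by the number of gradients and proximal operators of single terms that it evaluates.

Prox2-SAGA (Liu et al. 2019) combines variance reduction (VR) with Douglas-Rachford splitting. Theorem 2 of that paper gives the complexity $\mathcal O((n+L/\mu)\log(1/\epsilon))$ when every loss is $L$-smooth and $\mu$-strongly convex. A remark there announces, without proof, the accelerated complexity $\mathcal O((n+\sqrt{nL/\mu})\log(1/\epsilon))$, which other methods are known to attain.

The term $\sqrt{nL/\mu}$ cannot be reduced in terms of $n$, $L$ and $\mu$ alone. However, it charges a factor $\sqrt n$ for all the curvature of the losses, including curvature that they share and that causes no sampling noise. Much of the curvature is shared when the losses contain a common smooth penalty, or when each loss is an average over many samples from one distribution.

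We show that the factor $\sqrt n$ need only be paid on the dissimilarity $\delta$ defined in (2) below. Since one can always take $\delta\le L$, this adds no assumption to those of Liu et al. Our contributions are as follows.

- We design Nested-SVRP, which solves (1) with $\tilde{\mathcal O}((n+\sqrt{n\delta/\mu})\log(1/\epsilon))$ gradients of single losses and $\tilde{\mathcal O}(\sqrt{L/\mu}\log(1/\epsilon))$ Douglas-Rachford steps. Only $F$ has to be strongly convex.
- We prove an inequality for VR gradients of convex losses (Lemma 1) that replaces the usual variance bound and does not involve $L$.
- We derive the corresponding result without strong convexity, and compare the main bound with known lower bounds.

The results concern oracle complexity. The constants are very large, and we make no claim about practical speed.

## 2 Definitions and assumptions

### 2.1 Definitions

For a closed proper convex function $\varphi$ and $\gamma>0$, let
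$$\operatorname{prox}^\gamma_\varphi(z)=\operatorname*{argmin}_x\Big\{\varphi(x)+\frac1{2\gamma}\|x-z\|^2\Big\}.$$
For differentiable $\varphi$, convex or not, let
$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$
A *list* $I$ is a finite sequence of indices in $\{1,\dots,n\}$, with repetitions allowed. A list used as a subscript denotes an average, so $f_I=|I|^{-1}\sum_{j\in I}f_j$. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithmic factors.

### 2.2 Assumptions

Each $f_i$ is convex with an $L$-Lipschitz gradient, and $h$ is closed, proper and convex. Except in Theorem 2, $F$ is $\mu$-strongly convex with $0<\mu\le L$. We fix $\delta\in(0,L]$ such that
$$\nabla f_i-\nabla f_j\ \text{ is $\delta$-Lipschitz for all } i,j.\tag{2}$$
The value $\delta=L$ is always admissible, because $x\mapsto\nabla f_i(x)-\frac L2x$ is $\frac L2$-Lipschitz.

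Some earlier work uses the mean-square dissimilarity $\bar\delta$. This is the least constant such that
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\bar\delta^2\|x-y\|^2\quad\text{for all }x,y.$$
The least constant in (2) satisfies $\bar\delta\le\delta\le\sqrt{2n}\,\bar\delta$.

## 3 Related work

### 3.1 Variance reduction and acceleration

SVRG (Johnson and Zhang 2013) and SAGA (Defazio et al. 2014) converge linearly by using control variates. Catalyst (H. Lin et al. 2015) and Katyusha (Allen-Zhu 2017) improve their dependence on the condition number to $\sqrt{nL/\mu}$. With proximal operators of the losses, the same dependence is attained by Point-SAGA when $h=0$ (Defazio 2016; Condat and Richtárik 2024), and by SMPM for general $h$ (Condat et al. 2025). Woodworth and Srebro (2016) proved the matching lower bound.

### 3.2 Methods for similar losses

DANE (Shamir et al. 2014) exploits similarity by minimizing one loss with a corrected gradient. The gradient sliding method of Kovalev et al. (2022) is accelerated, but uses a full gradient in every round. Sampling was combined with similarity in SVRP and its Catalyst acceleration (Khaled and Jin 2023), and in AccSVRS (D. Lin et al. 2023). The latter does not need convex losses. These two papers are the closest earlier results.

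The table lists the complexities with all logarithms omitted.

| Method | Oracle calls |
|---|---|
| Prox2-SAGA (Liu et al. 2019, Theorem 2) | $n+L/\mu$ |
| Katyusha, SMPM | $n+\sqrt{nL/\mu}$ |
| Gradient sliding, $h=0$ | $n+n\sqrt{\delta/\mu}+\sqrt{L/\mu}$ |
| Catalyzed SVRP, AccSVRS, $h=0$ | $n+n^{3/4}\sqrt{\bar\delta/\mu}$ |
| **This paper**, $h=0$ | $n+\sqrt{n\delta/\mu}$ |
| **This paper**, general $h$ | $n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}$ |

Since $\delta\le\min\{L,\sqrt{2n}\,\bar\delta\}$, our bounds imply every other row for convex losses, up to logarithms. They can be polynomially smaller. For example, if $L/\mu=n^3$ and both $\delta/\mu$ and $\bar\delta/\mu$ have order $n^2$, the best earlier entry is $n^{7/4}$ and ours is $n^{3/2}$. D. Lin et al. show that $n^{3/4}$ is optimal when only $\bar\delta$ is bounded. This is consistent with our result, because $\delta$ can have order $\sqrt n\,\bar\delta$.

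## 4 Algorithm

The method applies Nesterov's iteration to a Moreau envelope. Each gradient of the envelope is estimated by solving a proximal problem on a minibatch. That problem is better conditioned than the original one and is solved recursively. The recursion has constant depth.

---
**Algorithm 1** $\mathrm{Epoch}(x^0,\lambda,k,\nu)$, with a given gradient estimator

Set $\theta=1/(\sqrt8\,k)$, $T=\lceil6k\log(3/\nu)\rceil$ and $v^0=x^0$. For $t=0,\dots,T-1$:

1. Set $z^t=(x^t+\theta v^t)/(1+\theta)$ and obtain a gradient estimate $g^t$ at $z^t$.
2. Set $x^{t+1}=z^t-g^t/(2\lambda)$ and $v^{t+1}=(1-\theta)v^t+\theta z^t-g^t/(2\lambda\theta)$.

Return $x^T$.

---

The parameters of the recursion are
$$\sigma=\max\{\mu,\delta/n\},\qquad k=\max\{4,(4\delta/\sigma)^{1/22}\},\qquad J=22\log k.$$
Let $\nu_0=\nu_{11}=1/2$, and let $\nu_m=k^{-1/2}$ for $1\le m\le10$. For $0\le m\le11$ put
$$\sigma_m=\sigma k^{22-2m},\qquad s_m=\Big\lceil\frac{54\log k}{\log(1/\nu_m)}\Big\rceil .$$
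For $1\le m\le 11$ put
$$\lambda_m=\sigma_{m-1}-\sigma_m,\qquad B_m=\Big\lceil C_1J\max\Big\{\frac{k^{2m-1}}{\nu_m},\frac{k^9}{\nu_m^3}\Big\}\Big\rceil,$$
where $C_1$ is a sufficiently large absolute constant. These choices give
$$\sigma_0\ge4\delta,\qquad\delta/\lambda_m\le k^{2m-2},\qquad k^{22}=\mathcal O(n).\tag{3}$$

A *problem of level $m$ and size $N$* is, up to an additive constant, a function
$$\Phi(x)=f_I(x)+h(x)+\frac{\sigma_m}2\|x\|^2+\langle c,x\rangle,\qquad|I|=N.\tag{4}$$

---
**Algorithm 2** $\mathrm{Solve}_m(\Phi,x)$, for $\Phi$ as in (4)

Perform the following update $s_m$ times and return $x$.

*If $m=0$.* Let $x^+$ be the minimizer of $\varphi+h$, where
$$\varphi=f_1+\frac{\sigma_0}2\|\cdot\|^2+\langle c+\nabla f_I(x)-\nabla f_1(x),\cdot\rangle.\tag{5}$$
Use Douglas-Rachford splitting (Section 5.1) to find $\hat x$ with $\|\hat x-x^+\|\le\|x-x^+\|/5$. Set $x\leftarrow\hat x$.

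*If $m\ge1$.*

1. Compute the anchor $\hat w=\mathrm{Solve}_{m-1}(\Phi+\frac{\lambda_m}2\|\cdot-x\|^2,\,x)$ and the gradient $\nabla f_I(\hat w)$.
2. Set $x\leftarrow\mathrm{Epoch}(x,\lambda_m,k,\nu_m)$ with the following estimator at a point $z$. Draw a list $S$ of $B_m$ independent uniform entries of $I$, and form
$$\Phi'=\Phi-f_I+f_S+\langle\nabla f_I(\hat w)-\nabla f_S(\hat w),\cdot\rangle+\frac{\lambda_m}2\|\cdot-z\|^2.\tag{6}$$
Compute $\hat y=\mathrm{Solve}_{m-1}(\Phi',z)$ and use $g=\lambda_m(z-\hat y)$.

---

Both recursive calls receive problems of level $m-1$. Their sizes are $N$ and $B_m$ respectively.

---
**Algorithm 3** Nested-SVRP$(x^0,\epsilon)$

Set $K=\sqrt{1+\sigma/\mu}$ and $x=x^0$. Repeat $x\leftarrow\mathrm{Epoch}(x,\sigma,K,1/2)$ a total of $\lceil\log_2(K^2/\epsilon)\rceil$ times, and return $x$.

The estimator at $z$ is $\sigma(z-\hat y)$. Here $\hat y$ is obtained from $z$ by $\lceil\log(320K^3)/(52\log k)\rceil$ successive calls of $\mathrm{Solve}_{11}$ on $F+\frac\sigma2\|\cdot-z\|^2$.

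---

## 5 Connection with other methods

### 5.1 Connection with Douglas-Rachford splitting

The regularizer is accessed only at level 0, which is a DANE step with reference loss $f_1$. The function $\varphi$ in (5) is $\sigma_0$-strongly convex and $(L+\sigma_0)$-smooth. Put $\kappa_0=1+L/\sigma_0$ and $\gamma=1/(\sigma_0\sqrt{\kappa_0})$. Starting from $y=x+\gamma\nabla\varphi(x)$, we iterate
$$y\leftarrow y+\operatorname{prox}^\gamma_h\big(2\operatorname{prox}^\gamma_\varphi(y)-y\big)-\operatorname{prox}^\gamma_\varphi(y),$$
and we output $\hat x=\operatorname{prox}^\gamma_\varphi(y)$. As in Prox2-SAGA, a step uses the proximal operator of one loss and that of $h$.

The map $2\operatorname{prox}^\gamma_\varphi-\mathrm{Id}$ is Lipschitz with constant $(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$ (Giselsson and Boyd 2017), and $2\operatorname{prox}^\gamma_h-\mathrm{Id}$ is nonexpansive. Each step therefore multiplies the distance to the fixed point $x^++\gamma\nabla\varphi(x^+)$ by at most $1-1/(1+\sqrt{\kappa_0})$. The initial distance is at most $(1+\sqrt{\kappa_0})\|x-x^+\|$. Hence
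$$\big\lceil(1+\sqrt{\kappa_0})\log(5+5\sqrt{\kappa_0})\big\rceil\tag{7}$$
steps give the accuracy required in Algorithm 2. If the proximal operator of $f_1+h$ is available, one call gives $x^+$ exactly.

### 5.2 Relation to SVRP and Catalyst

Problem (6) is a minibatch VR proximal step of the kind used by Wang and Zhang (2017) and, for a single sample, by Khaled and Jin (2023). Accelerating an approximate proximal step is the idea of Catalyst. Nested anchors appear in Zhou et al. (2018). Alternating acceleration with subsampling is modelled on recursive preconditioning for linear systems (Spielman and Teng 2014). Our additions are the choice of a proximal point as the anchor and the error analysis in Lemmas 1 and 2.

### 5.3 Relation to preconditioning

For quadratic losses and $h=0$, the bound $n+\sqrt{n\delta/\mu}$ follows by running Katyusha in the norm defined by $\nabla^2f_1+\delta\,\mathrm{Id}$. General losses admit no such fixed norm. Bregman VR methods (Dragomir et al. 2021) allow the geometry to vary, but their rates are not accelerated and involve an additional regularity factor.

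Nor can one simply replace $L$ by $\delta$ in the usual variance bound. Consider two losses with Hessians
$$\begin{pmatrix}a&\pm\delta/2\\\pm\delta/2&\delta^2/(2a)\end{pmatrix},\qquad 0<a\ll\delta.$$
A unit move in the first coordinate creates gradient variance $\delta^2/4$, while $\delta D_f$ is only $\delta a/2$. In this example the noise points in a direction of high curvature, where it does little harm. Lemma 1 makes this precise for all convex losses.

## 6 Theory

We first bound the noise of a minibatch gradient, then the error of a minibatch proximal step, and then the effect of that error on acceleration.

### 6.1 Preliminaries

The following facts are standard (Bauschke and Combettes 2017).

**Proposition 1** (Moreau envelope) *Let $\Phi$ be closed, proper and $\sigma'$-strongly convex, with minimizer $x^*$ and minimum $\Phi^*$. For $\lambda>0$, let $M(z)=\min_x\{\Phi(x)+\frac\lambda2\|x-z\|^2\}$, and let $p(z)$ be the minimizer. Then:*

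1. *$M$ is $\lambda$-smooth and $\frac{\lambda\sigma'}{\lambda+\sigma'}$-strongly convex, with minimizer $x^*$ and minimum $\Phi^*$.*
2. *$\nabla M(z)=\lambda(z-p(z))\in\partial\Phi(p(z))$.*
3. *$p$ is nonexpansive and $\|z-p(z)\|\le\|z-x^*\|$.*

In Lemmas 1 and 2 we fix a list $I$ and put $e_j=f_j-f_I$. By (2), $\nabla e_j$ is $\delta$-Lipschitz, so
$$|D_{e_j}(x,y)|\le\frac\delta2\|x-y\|^2.\tag{8}$$
The list $S=(j_1,\dots,j_B)$ consists of independent uniform entries of $I$, so $\mathbb Ee_S=0$. We assume $1\le J\le B$ and write
$$\eta=17\sqrt{J/B}.$$

**Lemma 1** (Noise along a segment) *Let $\psi:\mathbb R^d\to[0,\infty]$ be such that $\psi-f_I$ is closed and convex. For $a,b\in\operatorname{dom}\psi$, define*
$$W(v)=\psi(a+v)+\psi(b+v)+\delta\|v\|^2+\delta e^{-2J}\|b-a\|^2 .$$
*Then*
$$\mathbb E\sup_v\big\{\langle\nabla e_S(b)-\nabla e_S(a),v\rangle-\eta W(v)\big\}\le0 .$$

*Proof* Write $\zeta_j=\nabla e_j(b)-\nabla e_j(a)$ and $\omega=\delta e^{-2J}\|b-a\|^2$.

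*Step 1: a grid on the segment.* Let $\alpha=\sqrt{J/B}\le1$, $q=\lceil J/\alpha\rceil$ and $P=2q+1$. Then $2/\alpha\le P\le5\alpha B$. For $-q\le l\le q$, set
$$t_l=\frac1{1+e^{-l\alpha}},\qquad x_l=a+t_l(b-a).$$
We have $t_l+t_{-l}=1$ and $t_{-q}\le e^{-J}$. At a point where the logistic function has value $t$, its derivative is $t(1-t)$. The logarithm of its derivative is 1-Lipschitz. Therefore
$$t_{l+1}-t_l\le3\alpha\,t(1-t)\qquad\text{for all }t\in[t_l,t_{l+1}].$$

Define
$$T_j(v)=\sum_{l=-q}^{q-1}\big\langle\nabla f_j(x_{l+1}+v)-\nabla f_j(x_l+v),\,x_{l+1}-x_l\big\rangle,$$
and let $T_I$ be its average over $I$. For the convex function $\chi(t)=f_I(a+v+t(b-a))$, integration by parts gives
$$T_I(v)\le3\alpha\int_0^1t(1-t)\,d\chi'(t)=3\alpha\Big(\chi(0)+\chi(1)-2\int_0^1\chi\Big).$$
The expression in parentheses is linear in $\chi$ and nonnegative on convex functions. If $\psi(a+v)$ and $\psi(b+v)$ are finite, replacing $f_I$ by $\psi$ can therefore only increase it. Since $\psi\ge0$, we obtain in all cases
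$$T_I(v)\le3\alpha\big(\psi(a+v)+\psi(b+v)\big).\tag{9}$$

*Step 2: one sample.* Let $\varphi$ be convex and differentiable. Expanding $D_\varphi(x+r,x')+D_\varphi(x',x)\ge0$ gives the three-point inequality
$$\langle\nabla\varphi(x')-\nabla\varphi(x),r\rangle\le D_\varphi(x+r,x)+\langle\nabla\varphi(x')-\nabla\varphi(x),x'-x\rangle .$$
Apply it to $f_j$ with $(x,x')=(x_l+v,x_{l+1}+v)$, and to $f_I$ with the two points exchanged. Summing over $l$ and using (8) gives
$$\begin{aligned}&\langle\nabla e_j(x_q+v)-\nabla e_j(x_{-q}+v),r\rangle\\&\qquad\le2\sum_{l=-q}^qD_{f_I}(x_l+v+r,x_l+v)+\frac{P\delta}2\|r\|^2+T_j(v)+T_I(v).\end{aligned}$$
The gradient difference on the left is within distance $2\delta(\|v\|+e^{-J}\|b-a\|)$ of $\zeta_j$. By Young's inequality and $2/P\le\alpha$,
$$2\delta\big(\|v\|+e^{-J}\|b-a\|\big)\|r\|\le\frac{P\delta}2\|r\|^2+2\alpha(\delta\|v\|^2+\omega).$$
Thus, for all $v$ and $r$,
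$$\langle\zeta_j,r\rangle\le\mathcal D(v,r)+Y_j(v),\tag{10}$$
where
$$\mathcal D(v,r)=2\sum_{l=-q}^qD_{f_I}(x_l+v+r,x_l+v)+P\delta\|r\|^2,$$
$$Y_j(v)=T_j(v)+T_I(v)+2\alpha(\delta\|v\|^2+\omega).$$
For fixed $v$ and uniform $j\in I$, (9) gives $\mathbb EY_j(v)\le6\alpha W(v)$.

*Step 3: adding samples one at a time.* We use the "be the leader" argument (Kalai and Vempala 2005), in the spirit of the Rademacher bounds of Kakade et al. (2008). Define
$$R(v)=2\sum_{l=-q}^q\psi(x_l+v)+P\delta\|v\|^2,$$
$$G_i(v)=\Big\langle\sum_{i'\le i}\zeta_{j_{i'}},v\Big\rangle-R(v)-6\alpha(i+1)W(v),\qquad 0\le i\le B.$$
The function $-G_i$ is the sum of $2\sum_lf_I(x_l+\cdot)+P\delta\|\cdot\|^2$ and a closed proper convex function. Hence $G_i$ has a unique maximizer $v_i$, the value $W(v_i)$ is finite, and optimality gives
$$G_i(v_i+r)\le G_i(v_i)-\mathcal D(v_i,r).$$
Take $r=v_{i+1}-v_i$ and apply (10):
$$G_{i+1}(v_{i+1})+6\alpha W(v_{i+1})\le G_i(v_i)+\langle\zeta_{j_{i+1}},v_i\rangle+Y_{j_{i+1}}(v_i).$$
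The point $v_i$ is independent of $j_{i+1}$. It follows that $\mathbb E[G_i(v_i)+6\alpha W(v_i)]$ is nonincreasing in $i$. Its value at $i=0$ is $-R(v_0)\le0$, so $\mathbb E\sup_vG_B(v)\le0$.

Convexity of $\psi$ and symmetry of the grid give $R\le PW\le5\alpha BW$. Also $6\alpha(B+1)\le12\alpha B$. Thus $G_B(v)\ge B\big(\langle\zeta_S,v\rangle-17\alpha W(v)\big)$, which proves the claim. □

The supremum in Lemma 1 lets us choose $v$ depending on the sample. We now take it proportional to the error of a minibatch proximal step.

**Lemma 2** (Error of a minibatch proximal step) *Let $\Phi$ be as in (4), and let $M,p,x^*,\Phi^*$ be as in Proposition 1. Assume $\eta\le1/100$ and $e^J\ge1+\delta/\lambda$. Fix points $x^0,z$, and put*
$$w=p(x^0),\qquad\Phi_S=\Phi+D_{e_S}(\cdot,w),\qquad y_S=\operatorname{prox}^{1/\lambda}_{\Phi_S}(z),\qquad g=\lambda(z-y_S).$$
*Define*
$$\Delta=M(x^0)+M(z)-2\Phi^*,\qquad H=\lambda\big(\|x^0-x^*\|^2+\|z-x^*\|^2\big),$$
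$$\beta=500\,\eta^2\frac\delta\lambda\Delta+30\,\eta^{2/3}H .$$
*Then*
$$\mathbb E\|g-\nabla M(z)\|^2\le\lambda\beta,\qquad\langle\mathbb Eg,x-z\rangle\le M(x)-M(z)+\beta\quad\text{for all }x.\tag{11}$$

*Proof* The function $\Phi_S$ is convex, because it is $\Phi$ with $f_I$ replaced by $f_S$, plus an affine function. Also $\mathbb E\Phi_S=\Phi$. Let $M_S$ be its Moreau envelope with parameter $\lambda$. Substituting $p(x)$ into the minimum that defines $M_S(x)$ shows that $\mathbb EM_S(x)\le M(x)$.

Put $y=p(z)$, $u=y_S-y$ and $U=\mathbb E\|u\|^2$. For $0\le s\le1$, put
$$x_s=w+s(y-w),\qquad A(s)=\mathbb E\langle\nabla e_S(w)-\nabla e_S(x_s),u\rangle .$$

*Step 1: it suffices to prove $A(1)\le\beta$.* Let $\xi=\nabla e_S(w)-\nabla e_S(y)$. The $\lambda$-strongly convex function $\Phi_S+\frac\lambda2\|\cdot-z\|^2$ has subgradient $-\xi$ at $y$ and subgradient $0$ at $y_S$. Therefore
$$\lambda\|u\|^2\le\langle\xi,u\rangle,\qquad M_S(z)\ge\Phi_S(y)+\frac\lambda2\|y-z\|^2-\langle\xi,u\rangle.\tag{12}$$
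Taking expectations gives $\lambda U\le A(1)$ and $\mathbb EM_S(z)\ge M(z)-A(1)$. We also have $g-\nabla M(z)=-\lambda u$ and $\langle g,x-z\rangle\le M_S(x)-M_S(z)$. These facts give (11) with $A(1)$ in place of $\beta$.

*Step 2: values near the segment.* Let $0<t\le s\le1$. The point
$$x_s+tu=(1-s)w+(s-t)y+ty_S$$
is a convex combination of $w$, $y$ and $y_S$. By (8),
$$\begin{aligned}\Phi(x_s+tu)\le{}&\Phi_S(x_s+tu)-D_{e_S}(x_s,w)\\&+t\langle\nabla e_S(w)-\nabla e_S(x_s),u\rangle+\frac{\delta t^2}2\|u\|^2 .\end{aligned}$$
Now use convexity of $\Phi_S$, together with $\Phi(y)\le M(z)$ and $\mathbb E\Phi_S(y_S)\le\mathbb EM_S(z)\le M(z)$. This gives
$$\mathbb E\Phi(x_s+tu)\le(1-s)\Phi(w)+sM(z)+tA(s)+\frac{\delta t^2}2U.\tag{13}$$

We split $[0,1]$ at the two points
$$\tau=\min\Big\{1,\frac\lambda{100\eta\delta}\Big\},\qquad\rho=\eta^{1/3}\tau .$$
Put $\omega=\delta e^{-2J}\|y-w\|^2$. Proposition 1 gives $\|y-w\|^2\le2H/\lambda$ and $\Delta\le H/2$. Using also the hypotheses on $\eta$ and $J$, we have
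$$\eta\delta\tau\le\frac\lambda{100},\qquad\frac1\tau\le1+\frac{100\eta\delta}\lambda\le1+\frac\delta\lambda,\qquad\frac\omega\tau\le2H.\tag{14}$$

*Step 3: the interval $[\tau,1]$.* Apply Lemma 1 with $\psi=\Phi-\Phi^*$, $a=x_1$, $b=x_\tau$ and $v=\tau u$. By (13) and $\Phi(w)\le M(x^0)$,
$$\tau\big(A(1)-A(\tau)\big)\le\eta\big(2\Delta+\tau A(1)+\tau A(\tau)+2\delta\tau^2U+\omega\big).$$
Dividing by $\tau$ and using (14) gives
$$(1-\eta)A(1)\le(1+\eta)A(\tau)+200\eta^2\frac\delta\lambda\Delta+3\eta^{2/3}H+0.02\lambda U.\tag{15}$$

*Step 4: the interval $[\rho,\tau]$.* Here we use that the anchor is a proximal point. The vector $g_w=\nabla M(x^0)$ belongs to $\partial\Phi(w)$ and satisfies $\|g_w\|^2\le\lambda H$. Let
$$\psi=\Phi-\Phi(w)-\langle g_w,\cdot-w\rangle\ge0.$$
We have
$$M(z)-\Phi(w)\le\frac H2,\qquad\|g_w\|\|y-w\|\le\sqrt2H,\qquad\|g_w\|\sqrt U\le\frac{H+\lambda U}2 .$$
For $\rho\le s\le\tau$, inequality (13) therefore implies
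$$\mathbb E\psi(x_s+\rho u)\le3\tau H+\rho A(s)+\frac{\delta\rho^2+\lambda\rho}2U .$$
Apply Lemma 1 with this $\psi$ and with $a=x_\tau$, $b=x_\rho$ and $v=\rho u$:
$$\rho\big(A(\tau)-A(\rho)\big)\le\eta\big(6\tau H+\rho A(\tau)+\rho A(\rho)+2\delta\rho^2U+\lambda\rho U+\omega\big).$$
Dividing by $\rho$ and using (14) gives
$$(1-\eta)A(\tau)\le(1+\eta)A(\rho)+8\eta^{2/3}H+0.03\lambda U.\tag{16}$$

*Step 5: the interval $[0,\rho]$.* The vector $\nabla e_S(w)-\nabla e_S(x_\rho)$ is an average of $B$ independent centered vectors, each of norm at most $\delta\rho\|y-w\|$. By the Cauchy-Schwarz inequality, $B^{-1/2}\le\eta$ and (14),
$$A(\rho)\le\eta\delta\rho\sqrt{2HU/\lambda}\le\eta^{2/3}H+0.01\lambda U.\tag{17}$$

Substitute (17) into (16), and the result into (15). Since $\big(\frac{1+\eta}{1-\eta}\big)^2\le2$,
$$A(1)\le400\eta^2\frac\delta\lambda\Delta+24\eta^{2/3}H+0.12\lambda U .$$
Together with $\lambda U\le A(1)$, this gives $A(1)\le\beta$. □

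The estimator in Lemma 2 is biased, but its mean is an approximate subgradient. The next lemma shows that this suffices for acceleration. It adapts the inexact-oracle analysis of Devolder et al. (2014).

**Lemma 3** (One epoch) *Let $M$ be $\lambda$-smooth and $\lambda/k^2$-strongly convex for some $k\ge1$, with minimizer $x^*$ and minimum $M^*$. Let $0<\nu\le1/2$, and put*
$$\beta_t=\frac\nu{80k}\big(M(x^0)+M(z^t)-2M^*\big).$$
*Suppose that the estimates in Algorithm 1 have the form $g^t=\tilde g^t+r^t$, where:*

- *conditionally on the past, $\tilde g^t$ satisfies (11) with $z=z^t$ and $\beta=\beta_t$;*
- *$\mathbb E\|r^t\|^2\le\lambda\,\mathbb E\beta_t/k^2$.*

*Then $\mathbb EM(x^T)-M^*\le\nu\,(M(x^0)-M^*)$.*

*Proof* We use the Lyapunov function
$$V_t=M(x^t)-M^*+\lambda\theta^2\|v^t-x^*\|^2,\qquad\lambda\theta^2=\frac{\lambda}{8k^2}.$$
We drop the superscript $t$ and write $\mathbb E_t$ for expectation given the past.

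For any point $x'$, apply (11) at $(x'+z)/2$ and use strong convexity at that midpoint. This gives
$$\langle\mathbb E_t\tilde g,x'-z\rangle\le M(x')-M(z)-2\lambda\theta^2\|x'-z\|^2+2\beta_t .$$
Young's inequality for the term containing $r$ then yields
$$\langle\mathbb E_tg,x'-z\rangle\le M(x')-M(z)-\lambda\theta^2\|x'-z\|^2+2\beta_t+\frac{2k^2}\lambda\mathbb E_t\|r\|^2.\tag{18}$$

Smoothness and Young's inequality give
$$M(x^{t+1})\le M(z)-\frac{\|g\|^2}{4\lambda}+\frac{\|g-\nabla M(z)\|^2}{2\lambda}.$$
Expanding the update of $v$ and using $\theta(v-z)=z-x$ gives
$$\begin{aligned}\lambda\theta^2\|v^{t+1}-x^*\|^2\le{}&\lambda\theta^2\big((1-\theta)\|v-x^*\|^2+\theta\|z-x^*\|^2\big)\\&+\big\langle g,(1-\theta)(x-z)+\theta(x^*-z)\big\rangle+\frac{\|g\|^2}{4\lambda}.\end{aligned}$$
Add these two inequalities and apply (18) at $x'=x$ and at $x'=x^*$. Since $\mathbb E\|g-\nabla M(z)\|^2\le4\lambda\mathbb E\beta_t$, we obtain
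$$\mathbb EV_{t+1}\le(1-\theta)\mathbb EV_t+6\,\mathbb E\beta_t .$$

It remains to bound $\beta_t$. Smoothness and $\|z-x\|\le\theta\|v-x\|$ give the first inequality below, and strong convexity gives the second:
$$M(z)-M^*\le2(M(x)-M^*)+\lambda\theta^2\|v-x\|^2\le3V_t .$$
Hence
$$\mathbb EV_{t+1}\le\Big(1-\frac\theta2\Big)\mathbb EV_t+\frac{\theta\nu}4\big(M(x^0)-M^*\big).$$
Finally, $V_0\le\frac54(M(x^0)-M^*)$ and $(1-\theta/2)^T\le\nu/3$. Therefore $\mathbb EV_T\le(\frac5{12}+\frac12)\,\nu\,(M(x^0)-M^*)$. □

### 6.2 Main results

We first establish the accuracy of the recursive solver.

**Proposition 2** *Let $\Phi$ be a problem of level $m\in\{0,\dots,11\}$ with minimizer $x^*$. For every $x$,*
$$\mathbb E\|\mathrm{Solve}_m(\Phi,x)-x^*\|^2\le k^{-52}\|x-x^*\|^2 .$$

*Proof* We use induction on $m$. Recall that adding a linear term $\langle a,\cdot\rangle$ to a $\sigma'$-strongly convex function moves its minimizer by at most $\|a\|/\sigma'$.

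Let $m=0$. If $x=x^*$ in (5), then $x^+=x^*$. Thus (2) and (3) give, for general $x$,
$$\|x^+-x^*\|\le\frac\delta{\sigma_0}\|x-x^*\|\le\frac14\|x-x^*\|.$$
It follows that $\|\hat x-x^+\|\le\frac14\|x-x^*\|$, and so $\|\hat x-x^*\|\le\frac12\|x-x^*\|$. The claim holds after $s_0$ updates.

Let $m\ge1$, and write $\lambda=\lambda_m$ and $\nu=\nu_m$. By Proposition 1, the envelope $M$ of $\Phi$ is $\lambda$-smooth and $\lambda/k^2$-strongly convex. Condition on the starting point $x^0$ of one epoch. In the notation of Lemma 2, split the estimate at $z$ into
$$\tilde g=\lambda(z-y_S),\qquad r=\lambda(y_S-\hat y).$$
We verify the two hypotheses of Lemma 3.

*Sampling error.* By (3), $e^J=k^{22}\ge1+\delta/\lambda$. The choice of $B_m$ gives
$$\eta^2\le\frac{289}{C_1}\min\{\nu k^{1-2m},\ \nu^3k^{-9}\}.$$
Strong convexity of $M$ gives $H\le2k^2\Delta$. For a large enough absolute constant $C_1$, we therefore have $\eta\le1/100$ and
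$$\beta\le\Big(\frac{500\cdot289}{C_1}+60\Big(\frac{289}{C_1}\Big)^{1/3}\Big)\frac{\nu\Delta}k\le\frac{\nu\Delta}{80k}.$$
The list $S$ is independent of the past, so Lemma 2 gives the first hypothesis.

*Error of the recursive calls.* Let $y'$ be the exact minimizer of (6), and put $Q=\mathbb EH/\lambda$. The problems defining $y'$ and $y_S$ differ by a linear term whose coefficient has norm at most $\delta\|\hat w-w\|$. The induction hypothesis and $\delta/\lambda\le k^{20}$ give
$$\mathbb E\|y'-y_S\|^2\le k^{40}\,\mathbb E\|\hat w-w\|^2\le k^{-12}\|x^0-w\|^2\le k^{-12}Q .$$
By (12), $\|y_S-y\|\le k^{20}\|w-y\|$. We also have $\|w-y\|^2\le2H/\lambda$ and $\|z-y\|^2\le H/\lambda$. Hence $\mathbb E\|z-y'\|^2\le12k^{40}Q$. The induction hypothesis then gives $\mathbb E\|\hat y-y'\|^2\le12k^{-12}Q$. Consequently,
$$\mathbb E\|r\|^2\le26\lambda^2k^{-12}Q\le52\lambda k^{-10}\,\mathbb E\Delta\le\frac{\lambda\nu\,\mathbb E\Delta}{80k^3},$$
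because $\nu k^7\ge4^{6.5}>4160$. This is the second hypothesis.

By Lemma 3, the $s_m$ epochs multiply the expected gap of $M$ by at most $k^{-54}$. Passing from gaps to squared distances costs the condition number $k^2$. □

**Theorem 1** (Strongly convex case) *Under the assumptions of Section 2.2, let $x^*$ minimize $F$, let $0<\epsilon\le1/2$, and put $\Lambda=\log(3n+\delta/\mu)$. Nested-SVRP returns a point $\hat x$ with*
$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2 .$$
*It evaluates*
$$\mathcal O\Big(\big(n+\sqrt{n\delta/\mu}\big)\,\Lambda^4\log\frac1\epsilon\Big)$$
*gradients of single losses, and*
$$\mathcal O\Big(\sqrt{L/\mu}\;\Lambda^{13}\log\frac{2L}\mu\,\log\frac1\epsilon\Big)$$
*proximal operators of $f_1$ and of $h$.*

*If the proximal operator of $f_1+h$ is available, in particular if $h=0$, the second count is replaced by $\mathcal O\big((1+\sqrt{\delta/\mu})\Lambda^{13}\log(1/\epsilon)\big)$ calls to that operator. The complexity is then independent of $L$.*

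*Proof* *Accuracy.* Let $M$ be the envelope of $F$ with $\lambda=\sigma$. It is $\sigma$-smooth and $\sigma/K^2$-strongly convex. The function $F+\frac\sigma2\|\cdot-z\|^2$ is a problem of level 11. By Proposition 2, the estimator of Algorithm 3 satisfies, given $z$,
$$\mathbb E\|g-\nabla M(z)\|^2\le\frac{\|\nabla M(z)\|^2}{320K^3}\le\frac{\sigma\,(M(z)-M^*)}{160K^3}.$$
Lemma 3 therefore applies with $K$ in place of $k$, with $\nu=1/2$ and with $\tilde g=\nabla M(z)$. Each epoch halves the expected gap of $M$. After $\lceil\log_2(K^2/\epsilon)\rceil$ epochs, the distance bound follows.

*Gradients.* Let $\mathcal G_m(N)$ be the number of gradients used by $\mathrm{Solve}_m$ on a problem of size $N$. Then $\mathcal G_0(N)=\mathcal O(JN)$, and for $m\ge1$,
$$\mathcal G_m(N)\le s_m\Big(N+\mathcal G_{m-1}(N)+\lceil6k\log(3/\nu_m)\rceil\big(B_m+\mathcal G_{m-1}(B_m)\big)\Big).$$
For $1\le m\le10$, we have $s_m=108$ and $B_m=\mathcal O(Jk^{m+9.5})$, and an epoch has $\mathcal O(kJ)$ steps. Induction over these ten levels gives
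$$\mathcal G_m(N)=\mathcal O\big(JN+J^{m+2}k^{m+10.5}\big).$$
At level 11, we have $s_{11}=\mathcal O(J)$ and $B_{11}=\mathcal O(Jk^{21})$, and an epoch has $\mathcal O(k)$ steps. Since $k^{22}=\mathcal O(n)$ and $J^{10}=\mathcal O(\sqrt k)$,
$$\mathcal G_{11}(n)=\mathcal O\big(J(Jn+J^2k^{22}+J^{12}k^{21.5})\big)=\mathcal O(J^3n).$$
Both $J$ and $\log(2K)$ are $\mathcal O(\Lambda)$. Algorithm 3 therefore makes
$$\mathcal O\big(K\Lambda^2J^{-1}\log(1/\epsilon)\big)\tag{19}$$
calls of $\mathrm{Solve}_{11}$. Since $nK=\mathcal O(n+\sqrt{n\delta/\mu})$, the first count follows.

*Proximal operators.* A call at level 0 solves $\mathcal O(J)$ problems of the form (5). A call at any higher level makes $\mathcal O(kJ)$ calls at the level below. So one call of $\mathrm{Solve}_{11}$ solves $\mathcal O(J^{12}k^{11})$ such problems. Moreover,
$$Kk^{11}=\sqrt{(1+\sigma/\mu)\,\sigma_0/\sigma}\le\sqrt{2\sigma_0/\mu},\qquad\sigma_0=\mathcal O(\mu+\delta).$$
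By (19), the total number of problems (5) is $\mathcal O(\sqrt{\sigma_0/\mu}\,\Lambda^{13}\log(1/\epsilon))$. This proves the last assertion of the theorem. Multiplying by (7), and using $\sigma_0\kappa_0=\sigma_0+L=\mathcal O(L)$ and $\sigma_0\ge\mu$, gives the second count. □

**Theorem 2** (Non-strongly convex case) *Keep the assumptions of Section 2.2 other than strong convexity. Suppose that $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and let $0<\epsilon\le LR^2$. A point $x$ with $\mathbb EF(x)-F(x^*)\le\epsilon$ can be found with $\tilde{\mathcal O}(n+R\sqrt{n\delta/\epsilon})$ gradients of single losses and $\tilde{\mathcal O}(R\sqrt{L/\epsilon})$ proximal operators of $f_1$ and of $h$. The hidden factors are powers of $\log(3nLR^2/\epsilon)$.*

*Proof* Put $\mu=\epsilon/R^2$, and let $x_\mu$ minimize $F+\frac\mu2\|\cdot-x^0\|^2$. Comparison with $x^*$ gives $\|x^0-x_\mu\|\le R$ and $F(x_\mu)\le F(x^*)+\epsilon/2$. Include the quadratic term in the regularizer and apply Theorem 1 with accuracy $\epsilon/(2LR^2)$. This yields $\hat x$ with $\mathbb E\|\hat x-x_\mu\|^2\le\epsilon/(2L)$.

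Now take one proximal gradient step, $x=\operatorname{prox}_h^{1/L}(\hat x-\nabla f(\hat x)/L)$. It satisfies $F(x)\le F(x_\mu)+\frac L2\|\hat x-x_\mu\|^2$, and taking expectations finishes the proof. □

**Remark 1** (Optimality) Woodworth and Srebro (2016) consider randomized methods that query values, gradients and proximal operators of $N\ge2$ functions, each $\ell$-smooth and $\mu$-strongly convex. Suppose that $\ell/\mu$ exceeds a sufficiently large constant multiple of $N$. They show that, in high dimension and for small $\epsilon$, reducing the objective gap by a factor $\epsilon$ takes $\Omega(N+\sqrt{N\ell/\mu}\log(1/\epsilon))$ queries. Two choices of parameters apply here.

- Take $N=n$ and $\ell=\mu+\delta\le L$. Such losses satisfy (2), which gives the term $\sqrt{n\delta/\mu}$.
- Take $N=2$ and $\ell=L$. Use the first function for all $n$ losses and the second for $h$. This gives the term $\sqrt{L/\mu}$, even for identical losses.

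In their oracle model, the total count in Theorem 1 is therefore optimal up to logarithmic factors whenever $\delta/\mu$ is at least a large constant multiple of $n$.

## 7 Conclusion

For problem (1), the factor $\sqrt n$ in the accelerated complexity has to be paid only on the dissimilarity of the losses. Their common curvature costs $\tilde{\mathcal O}(\sqrt{L/\mu}\log(1/\epsilon))$ Douglas-Rachford steps, which is the cost for a single loss up to logarithms. It remains open whether the logarithmic factors can be removed, and whether a single-loop method as simple as Prox2-SAGA attains the same bound.
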